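# Adversarial Spheres, Finite Width and the Limits of a Simple Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained to separate two concentric spheres can generalize and still misclassify the radial projection of its entire training set. Bachmann, Moosavi-Dezfooli and Hofmann showed that at infinite width, a single output bias can remove this effect. We determine how much of this remedy survives at finite width. Take radii $1\pm\epsilon$ in dimension $d$ and one hidden layer of $N$ ReLUs, with $N$ and $1/\epsilon$ polynomial in $d$. We prove that the smallest test error attainable with only an output bias is $\exp(-\tilde\Theta(1+N\epsilon^2))$, until it drops to zero at width $\tilde\Theta(d/\epsilon^2)$. The lower bound assumes nothing about the signs or sizes of the weights, and it also covers the finite-width tangent model. Below width of order $1/\epsilon^2$, every interpolating network with bounded test loss misclassifies the whole projected training set. In contrast, hidden biases give zero error at width $O(d\epsilon^{-1/2}\log d)$.

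## 1 Introduction

Infinitely wide networks are a convenient testing ground for questions about generalization, because their predictions have a closed form (Jacot et al., 2018). One such question comes from Nagarajan & Kolter (2019). They trained a network on two concentric spheres and moved each training point radially to the other sphere. The network misclassified the resulting *adversarial set*. As this set is itself a typical sample, uniform convergence cannot explain the small test error.

Bachmann et al. (2021) proved this behaviour for infinitely wide networks whose only bias is in the output layer. They showed that it disappears once the learned bias is large enough. They also observed the same transitions in experiments at finite width, which their theory does not cover.

In this work we ask what an output bias can achieve with one hidden layer of width $N$, under any training method and with any amount of data. For radii $1\pm\epsilon$ we find two critical widths.

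- Below width of order $1/\epsilon^2$, the remedy is unavailable. A network with bounded test loss has output bias $O(\sqrt N)$, while the remedy needs a bias of order $1/\epsilon$ (Theorem 2).
- Up to width $\tilde\Theta(d/\epsilon^2)$, errors remain. Every network has test error at least $\exp(-\tilde O(1+N\epsilon^2))$ (Theorem 6). A random hidden layer matches this exponent up to logarithmic factors (Theorem 7).

The second statement is our main result. Counting dimensions gives a lower bound on the error only when $N<d$. A second-moment argument reaches $N\approx1/\epsilon^2$, but says nothing about classification, since a network can be enormous on a tiny set. We therefore need a lower bound on a large-deviation probability that survives arbitrary cancellations between neurons.

The obstruction is specific to this architecture (Theorems 6–8):

| Architecture | Neurons needed for zero test error |
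|---|---|
| One hidden layer, output bias only | $\tilde\Theta(d/\epsilon^2)$ |
| Two hidden layers, output bias only | $\tilde O(d/\epsilon)$ |
| One hidden layer with hidden biases | $\tilde O(d/\sqrt\epsilon)$ |

Section 2 reviews related work and Section 3 fixes notation. Section 4 recalls the adversarial effect and its remedy. Section 5 contains the lower bounds, Section 6 the constructions, and Section 7 a discussion. The proofs are in the appendix.

## 2 Related Work

Gilmer et al. (2018) introduced the concentric spheres and showed that even a tiny test error forces nearby adversarial examples. Their argument takes the error as given, whereas we bound it from below. Later work on the example of Nagarajan & Kolter (2019) includes Negrea et al. (2020) and Glasgow et al. (2022), who look for other ways to prove generalization.

Eldan & Shamir (2016), Safran & Shamir (2017) and Safran et al. (2019) prove that shallow networks cannot efficiently approximate certain radial functions. Their bounds allow hidden biases, so they do not apply to our task, which hidden biases make easy. Basri et al. (2019) show that bias-free shallow networks miss the odd harmonics of degree at least three. Our target is even and is represented exactly at infinite width. The width lower bounds of Ghorbani et al. (2021) and Liu & Yang (2026) assume random hidden weights.

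With output weights of one sign and zero error, our task becomes the classical problem of approximating a ball by a zonotope. There, $O(d/\epsilon^2)$ segments suffice (Figiel et al., 1977; Gordon, 1985), and Reis & Rothvoss (2026) extend this to all zonotopes. The rate in fixed dimension is known (Bourgain et al., 1989; Siegel, 2023). Li et al. (2020) and Li (2026) give lower bounds for $\ell_p$ subspace embeddings. These results concern uniform approximation by convex functions. We allow non-convex networks with unbounded weights, and we bound the *measure* of the set on which they fail. We know of no earlier bound of this kind for $N\ge d$.

Our proofs borrow several ideas. Rank bounds for cubature with signed weights appear in Vybíral (2020), and Theorem 2 is an argument of that type. Eldan & Shamir (2016) exploit the fact that the Fourier transform of a shallow network lives on finitely many lines. The merging schedule in Lemma 3 is that of Borůvka's spanning tree algorithm.

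## 3 Notation and Definitions

We write $\rho(x)=\|x\|$ for the Euclidean norm and $\nu$ for the uniform probability measure on the unit sphere. The vectors $G,X\in\mathbb R^d$ are independent standard Gaussians with density $\phi$. A function $F$ is *homogeneous* if $F(\alpha x)=\alpha F(x)$ for all $\alpha>0$.

The Hermite tensors are $H_p=(-1)^p\nabla^p\phi/\phi$, and we set
$$T_p(F)=\mathbb E[F(G)H_p(G)]=\nabla^p(F*\phi)(0).$$
Tensors carry the entrywise inner product and its norm. Orthogonality of Hermite polynomials gives
$$\mathbb E\langle A,H_p(G)\rangle^2\le p!\,\|A\|^2,\qquad \|T_p(F)\|^2\le p!\,\mathbb EF(G)^2. \tag{1}$$
We also read a tensor of order $2k$ as a $d^k\times d^k$ matrix. For a tensor $S$ of order $p$, we write $S_{[1]}$ for the $d\times d^{p-1}$ matrix whose rows are indexed by the first index.

Throughout, $k\ge2$ is a fixed integer and
$$1\le N\le d^{k-1},\qquad 0<\epsilon\le\tfrac12,\qquad d\ge d_0(k),$$
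where $d_0(k)$ is sufficiently large. Constants $C,c>0$ depend only on $k$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$ that depend on $k$.

## 4 Adversarial Spheres and the Output Bias

### 4.1 The Adversarial Set

The label $y$ is uniform on $\{\pm1\}$, and $x=(1-\epsilon y)u$ with $u\sim\nu$ independent of $y$. Radii $r_1<r_2$ reduce to this form by scaling, with $\epsilon=(r_2-r_1)/(r_2+r_1)$. The test error and test loss are
$$L(f)=\mathbb P(yf(x)\le0),\qquad R(f)=\mathbb E(f(x)-y)^2.$$

Given a training set $\mathcal S$, the adversarial set $\mathcal S_{\rm adv}$ keeps each direction $u_i$ and flips its label, and hence its radius. The accuracy on this set is $a_{\rm adv}$.

The two sets have the same distribution. Suppose that an algorithm fits $\mathcal S$ and has $a_{\rm adv}=0$ with probability above $2\delta$. Then every family of samples of probability $1-\delta$ contains such a pair $\mathcal S,\mathcal S_{\rm adv}$. Any two-sided uniform convergence bound at confidence $1-\delta$ is therefore at least $1/2$. This is the argument of Nagarajan & Kolter (2019).

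### 4.2 The Remedy

A ReLU network without hidden biases has the form $f=b+h$ with $h$ homogeneous. Thus $f(\alpha x)=\alpha f(x)+(1-\alpha)b$. If $f(x_i)=y_i$ for all $i$, substituting the two radii gives the phase transitions of Bachmann et al. (2021, Theorem 3):
$$a_{\rm adv}=0\ \text{ if }\ b\le\frac{1-\epsilon}{2\epsilon},\qquad a_{\rm adv}=1\ \text{ if }\ b>\frac{1+\epsilon}{2\epsilon}. \tag{2}$$
In their notation, $b=\beta^2\gamma_K(n)$. For the expected kernel matrix they show that $b\to1/\epsilon$ as $n\to\infty$. This is the bias of the perfect predictor $(1-\|x\|)/\epsilon$, which is an infinitely wide network because
$$\|x\|=c_d\int|u^\top x|\,d\nu(u),\qquad c_d\le2\sqrt d. \tag{3}$$

## 5 Adversarial Spheres and Finite Width

We work with a class that contains both trained networks and their linearizations.

**Definition 1.** Let $\mathcal G_N$ consist of the functions
$$g(x)=\sum_{j=1}^N\operatorname{sgn}(w_j^\top x)\,v_j^\top x,$$
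where the *gates* $w_j$ are unit vectors and the $v_j\in\mathbb R^d$ are arbitrary. Let $\mathcal F_N$ consist of the functions $f(x)=b+v_0^\top x+g(x)$ with $g\in\mathcal G_N$.

Taking $v_j$ parallel to $w_j$ gives every network with one hidden layer of width $N$, a homogeneous activation such as ReLU, and an output bias. General $v_j$ also give the first-order expansion of such a network in its parameters, that is, the finite-width tangent model.

### 5.1 How Large Can the Bias Be?

A Hermite tensor of a narrow network has low rank, and homogeneity fixes its trace. The corresponding tensor of $\rho$ has trace of order $\sqrt d$, but almost none of that trace lies in any low-dimensional subspace.

**Lemma 1.** *Let $g\in\mathcal G_N$, and let $\Pi$ be the orthogonal projector onto the range of the matrix $T_{2k}(g)$. Then $\operatorname{rank}\Pi\le2N$. For every orthogonal projector $Q$ on $\mathbb R^d$, the tensor $S_Q=(Q\otimes I)\Pi$ satisfies*
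$$\langle S_Q,T_{2k}(g)\rangle=\kappa\operatorname{tr}(QT_2(g)),\qquad |\langle S_Q,T_{2k}(\rho)\rangle|\le C,$$
*where $\kappa=\prod_{i=1}^{k-1}(1-2i)$. Moreover, $\operatorname{tr}T_2(F)=\mathbb EF(G)$ for every homogeneous $F$ that is bounded on the unit sphere.*

A large bias has to be cancelled by a homogeneous part with a large mean. By Lemma 1, such a part must also fluctuate.

**Theorem 2.** *Put $C_k=8(2k)!$. Every $f\in\mathcal F_N$ with output bias $b$ satisfies*
$$b^2\le(1+C_kN)\,\mathbb Ef(x)^2,\qquad R(f)\ge\frac1{1+C_kN\epsilon^2}.$$

**Corollary 2.1.** *If $f\in\mathcal F_N$ interpolates a training set of any size and $32C_kN\epsilon^2(1+\sqrt{R(f)})^2\le1$, then $a_{\rm adv}=0$.*

For $N\ll1/\epsilon^2$, an interpolating network can therefore pass the first transition in (2) only by letting its test loss diverge.

### 5.2 Dealing with Arbitrary Weights

A small classification error does not bound a network, because nearly parallel gates can create tall, thin spikes. We first show that these spikes can be removed without adding neurons.

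**Lemma 3.** *Let $g\in\mathcal G_N$ satisfy $\nu(|g|>M)\le\delta$, and put $B_0=(1+10^5N^2\sqrt d)^{1+\log_2N}$. There is $g'\in\mathcal G_N$ with $|g'|\le B_0M$ on the unit sphere and $\nu(g'\ne g)\le B_0\delta$.*

The weights of $g'$ may still be arbitrarily large, so the next two lemmas use only the bound on its values. Set
$$\Lambda=2\lceil(\log d)^3\rceil,\qquad B=\exp\big((\log d)^{5/2}\big).$$
Both lemmas assume that $g\in\mathcal G_N$, that $F=g-\rho$, and that
$$\epsilon\ge d^{-k},\qquad \Lambda\le m\le d,\qquad |g|\le B\rho,\qquad \nu(|F|>\epsilon)\le e^{-4m}. \tag{H}$$
Write $\Psi(x)=\mathbb EF(x+\sqrt2G)$ for the smoothed error.

**Lemma 4.** *Assume (H). There is a set $\mathcal A$ with $\mathbb P(X\notin\mathcal A)\le2e^{-\Lambda/2}$ such that*
$$|z^\top\nabla\Psi(x)|\le C\Lambda\epsilon\sqrt d$$
*for all $x\in\mathcal A$ and all $z$ with $\|z\|^2\le m$ and $\max_j|w_j^\top z|\le1$.*

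Smoothing alone would give a bound of order $\|z\|\epsilon\sqrt d$. The lemma says that a long step costs little more than a unit step, provided that no single gate sees much of it. The same gain carries over to the Hermite tensors.

**Lemma 5.** *Assume (H). If $S$ has order $p\in\{2,\dots,2k\}$, with $\|S_{[1]}\|_{\rm op}\le1$ and $\|S\|^2\le m$, then*
$$|\langle S,T_p(F)\rangle|\le C\Lambda^{k+1}\epsilon\sqrt d.$$

Up to logarithms, this improves on Cauchy–Schwarz by a factor $\sqrt m$.

### 5.3 Test Error

A good classifier yields a function $g$ that is close to $\rho$ on most of the sphere. Lemma 1 supplies a tensor that distinguishes $g$ from $\rho$. Lemma 5 shows that this tensor cannot do so if the error is too small. This gives our main result.

**Theorem 6.** *Let $\Gamma=(1+N\epsilon^2)(\log d)^{6k+13}$. If $\Gamma\le d$, then every $f\in\mathcal F_N$ has*
$$L(f)\ge e^{-\Gamma}.$$

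**Corollary 6.1.**

1. *If $\epsilon\ge d^{-(k-2)/2}$, zero test error requires $N\ge d/\big(2\epsilon^2(\log d)^{6k+13}\big)$.*
2. *Let $\Gamma\le d$ and $f\in\mathcal F_N$. On one of the two spheres, of radius $r$ say, all but a fraction $e^{-\Gamma}$ of the points lie within distance $3r\sqrt{\Gamma/d}$ of a misclassified point on the same sphere.*

The second part uses the isoperimetric argument of Gilmer et al. (2018). Its perturbations preserve the true label, and they exist even when $a_{\rm adv}=1$.

## 6 Matching Constructions and Other Architectures

### 6.1 The Bounds Are Attained

Standard constructions match the lower bounds.

**Theorem 7.** *Let $g(x)=\frac{\sqrt{2\pi}}N\sum_{j=1}^N\max(\xi_j^\top x,0)$ with independent standard Gaussian $\xi_j$. Then*
$$\mathbb E\,L(1-\epsilon^2-g)\le e^{-N\epsilon^2/(4\pi)},\qquad \mathbb E\,R\big((1-g)/\epsilon\big)\le\frac3{N\epsilon^2}.$$
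*Moreover, some ReLU network of width $O(d/\epsilon^2)$ with only an output bias classifies both spheres perfectly.*

Constant predictors achieve $L=1/2$ and $R=1$. Hence, in the ranges of Theorems 2 and 6,
$$\inf_{\mathcal F_N}R=\Theta\Big(\frac1{1+N\epsilon^2}\Big),\qquad \inf_{\mathcal F_N}L=\exp\big(-\tilde\Theta(1+N\epsilon^2)\big).$$
Training the hidden layer thus improves the error exponent of a random layer by at most logarithmic factors.

### 6.2 Hidden Biases and Depth

A small change of architecture improves the dependence on $\epsilon$ polynomially.

**Theorem 8.** *Both spheres are classified perfectly by*

1. *a ReLU network with hidden biases and one hidden layer of width $O(d\epsilon^{-1/2}\log d)$;*
2. *a ReLU network with only an output bias, two hidden layers and $O(d/\epsilon+d\epsilon^{-1/2}\log d)$ neurons.*

The first network approximates the square of each coordinate, as in Eldan & Shamir (2016) and Safran & Shamir (2017). The second replaces the hidden biases by a rough estimate of $\|x\|$ and takes one Newton step for the square root.

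For example, let $\epsilon=d^{-2}$. With hidden biases, width $O(d^2\log d)$ gives zero error. With one hidden layer and only an output bias, zero error needs width $\tilde\Theta(d^5)$. Every such network of width $o(d^4)$ has test loss at least $1-o(1)$, which is that of predicting zero.

## 7 Discussion

At infinite width, an output bias is enough to represent the radial information in the data. At finite width, the homogeneous part must also approximate the norm to within the gap between the spheres. We have shown that one hidden layer does this at essentially the Monte Carlo rate, both in mean square and far into the tails, however its weights are chosen. This limits the remedy of Bachmann et al. (2021), and any pruning or distillation that stays within the architecture.

Our results have limits of their own.

- The power of $\log d$ is not optimized, and the bounds make no numerical claim about the experiments of Bachmann et al. at $d=100$.
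- For $d\le N\ll1/\epsilon^2$, the test loss is nearly trivial, but our lower bound on the test error is only $\exp(-\operatorname{polylog}d)$. We do not know whether it can be made constant.
- The lower bounds concern one hidden layer, and we do not claim that Theorem 8 is optimal.

# Appendix

## A Omitted Proofs

We use four standard facts.

- **Concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ or more with probability at most $e^{-t^2/(2\ell^2)}$. A $1$-Lipschitz function on the unit sphere exceeds its median by $t$ or more with probability at most $e^{-(d-2)t^2/2}$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A Gaussian polynomial $Z$ of degree at most $D$ satisfies $\|Z\|_{L^s}\le s^{D/2}\|Z\|_{L^2}$ for $s\ge2$. Minkowski's inequality extends this to vector-valued $Z$. Hence $\mathbb P(\|Z\|>e\,s^{D/2}\|Z\|_{L^2})\le e^{-s}$.
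- **Bernstein's inequality.** A polynomial $q$ of degree at most $D$ satisfies $|q'(0)|\le(D/\tau)\max_{[-\tau,\tau]}|q|$.
- **Gordon's theorem** (1985). For $0<\eta\le1/2$, there is a matrix $A$ with $O(d/\eta^2)$ rows such that $\big|\|Ax\|_1-\|x\|\big|\le\eta\|x\|$ for all $x\in\mathbb R^d$.

### A.1 Proof of Lemma 1

*Traces.* For homogeneous $F$, put $U(x,s)=\mathbb EF(x+\sqrt sG)$. Since $U(\alpha x,\alpha^2s)=\alpha U(x,s)$,
$$\nabla^pU(0,s)=s^{(1-p)/2}\,T_p(F). \tag{4}$$
Differentiate at $s=1$ and use $\partial_sU=\frac12\Delta U$. This shows that contracting two indices of $T_{p+2}(F)$ gives $(1-p)T_p(F)$. The case $p=0$ is $\operatorname{tr}T_2(F)=\mathbb EF(G)$. Contracting $k-1$ pairs of indices of $T_{2k}(F)$ gives $\kappa T_2(F)$.

*Rank.* Consider one term $\operatorname{sgn}(w^\top x)v^\top x$, and write $v=aw+v'$ with $v'\perp w$. Its convolution with $\phi$ has the form $\alpha(w^\top x)+\beta(w^\top x)\,v'^\top x$. Its tensor $T_{2k}$ is therefore a linear combination of $A_0A_0^\top$ and $A_0A_1^\top+A_1A_0^\top$. Here $A_0=w^{\otimes k}$, and $A_1$ is the sum of the $k$ tensors obtained by replacing one factor of $A_0$ by $v'$. Each term thus has rank at most two, and $\operatorname{rank}\Pi\le2N$.

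As $T_{2k}(g)$ is symmetric and $\Pi T_{2k}(g)=T_{2k}(g)$,
$$\langle S_Q,T_{2k}(g)\rangle=\operatorname{tr}\big((Q\otimes I)T_{2k}(g)\big)=\kappa\operatorname{tr}(QT_2(g)).$$

*The norm.* Let $\Sigma=\int u^{\otimes k}(u^{\otimes k})^\top d\nu(u)$, which has trace one. By (3), $T_{2k}(\rho)$ is a multiple of $\Sigma$. Comparing traces gives $T_{2k}(\rho)=\kappa\,\mathbb E\|G\|\,\Sigma$.

For a symmetric tensor $A$, the degree-$k$ Hermite component of $\langle A,G^{\otimes k}\rangle$ has second moment $k!\|A\|^2$. Therefore $\Sigma\succeq\lambda P_{\rm sym}$, where $P_{\rm sym}$ projects onto symmetric tensors and
$$\lambda=\frac{k!}{\mathbb E\|G\|^{2k}}=\frac{k!}{d(d+2)\cdots(d+2k-2)}.$$
The positive semidefinite remainder has trace
$$1-\lambda\binom{d+k-1}k=1-\prod_{i=0}^{k-1}\frac{d+i}{d+2i}\le\frac{k^2}d.$$
Hence $\operatorname{tr}(\Pi\Sigma)\le2N\lambda+k^2/d\le C/d$, and
$$|\langle S_Q,\Sigma\rangle|\le\int\|\Pi u^{\otimes k}\|\,d\nu(u)\le\sqrt{\operatorname{tr}(\Pi\Sigma)}\le C/\sqrt d.$$
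Multiplying by $|\kappa|\,\mathbb E\|G\|\le|\kappa|\sqrt d$ completes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 2.1

Write $f=b+v_0^\top x+g$. Let $\mu$ and $s^2$ be the mean and variance of $g$ under $\nu$. Then $F=g-\mu\rho$ has $\mathbb EF(G)^2=ds^2$. Lemma 1 with $Q=I$, together with (1), gives
$$|\mu|\big(|\kappa|\,\mathbb E\|G\|-C\big)\le|\langle\Pi,T_{2k}(F)\rangle|\le s\sqrt{2N(2k)!\,d}.$$
For large $d$ the bracket is at least $\sqrt d/2$. Thus $\mu^2\le C_kNs^2$.

The even function $g$ is orthogonal to the linear term. On the sphere of radius $r$, the function $f$ therefore has mean $b+r\mu$ and variance at least $r^2s^2$. By Cauchy–Schwarz,
$$b^2\le\big(|b+r\mu|+\sqrt{C_kN}\,rs\big)^2\le(1+C_kN)\big((b+r\mu)^2+r^2s^2\big).$$
Averaging over the two radii proves the first claim. Next, $\mathbb E[f\mid y]=b+\mu-\epsilon\mu y$ and $\mathbb E\|x\|^2\ge1$. So
$$R(f)\ge(1+\epsilon\mu)^2+\frac{\mu^2}{C_kN}\ge\frac1{1+C_kN\epsilon^2},$$
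where the last step minimizes over $\mu$.

For the corollary, $\mathbb Ef^2\le(1+\sqrt{R(f)})^2$ gives $b^2\le1/(16\epsilon^2)$. Hence $b\le(1-\epsilon)/(2\epsilon)$, and (2) applies. ∎

### A.3 Proof of Lemma 3

Combine parallel gates, so that the hyperplanes $w_j^\perp$ are distinct. Put $D=10^5N^2\sqrt d$.

**Claim.** *Suppose that $h\in\mathcal G_N$ uses a nonempty set $J$ of gates and that $\nu(|h|>M)\le\delta$. Then $h=h'+h_{\rm bd}+h_{\rm thin}$, where all three use only gates in $J$, and*

- *$h'$ uses at most $|J|/2$ gates;*
- *$|h_{\rm bd}|\le DM$ on the unit sphere;*
- *$\nu(h_{\rm thin}\ne0)\le D\delta$.*

The function $h'$ satisfies the hypothesis of the claim with $M$ and $\delta$ multiplied by $1+D$. Starting from $g$, no gates remain after at most $1+\log_2N$ rounds. Let $g'$ be the sum of the bounded parts. It uses only the original gates, and summing two geometric series gives the lemma. It remains to prove the claim.

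*Merging gates.* Suppose that $|J|\ge2$. Let $\pi(j)$ be the other gate whose hyperplane makes the smallest angle with $w_j^\perp$, and let $\eta_j$ be the sine of this angle. Break ties by a fixed ordering of the unordered pairs. The edges $\{j,\pi(j)\}$ then form a forest. Colour it properly with two colours, and let $J'$ be the larger class. Then $|J'|\ge|J|/2$, and $\pi(j)\notin J'$ for all $j\in J'$.

For $j\in J'$, choose $\tilde w_j=\pm w_{\pi(j)}$ with $w_j^\top\tilde w_j\ge0$, and set
$$e_j(x)=\big(\operatorname{sgn}(w_j^\top x)-\operatorname{sgn}(\tilde w_j^\top x)\big)\,v_j^\top x.$$
The function $h'=h-\sum_{j\in J'}e_j$ uses only gates outside $J'$. The two signs differ on a wedge of measure at most $\eta_j$, on which $|w_j^\top x|\le\eta_j\|x\|$. Writing $v_j=a_jw_j+v_j'$ with $v_j'\perp w_j$, we obtain
$$\nu(e_j\ne0)\le\eta_j,\qquad |e_j(x)|\le2\big(|a_j|\eta_j+\|v_j'\|\big)\|x\|. \tag{5}$$
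If $J=\{j\}$, take $J'=J$, $e_j=h$ and $\eta_j=1$. Then (5) still holds.

Put $e_j$ into $h_{\rm thin}$ if $\eta_j\le10^5N\delta$, and into $h_{\rm bd}$ otherwise. The bound for $h_{\rm thin}$ follows from (5).

*An isolated gate has a bounded jump.* Suppose that $\eta_j>10^5N\delta$, and put $t_0=\eta_j/(100N)$. Let $Z$ be standard Gaussian in $w_j^\perp$, and let $t$ be independent and uniform on $[t_0/4,t_0/2]$. Consider four events.

1. $|h|\le M\rho$ at the four points $Z\pm tw_j$ and $Z\pm2tw_j$. Each point has density at most $11/t_0$ relative to $G$. This event therefore fails with probability at most $44\delta/t_0<0.05$.
2. $|w_i^\top Z|>t_0$ for all $i\in J\setminus\{j\}$. Each $w_i^\top Z$ has standard deviation at least $\eta_j$, so this fails with probability at most $Nt_0/\eta_j=0.01$.
3. $\|Z\|\le2\sqrt d$. This fails with probability at most $0.25$.
4. $|v_j'^\top Z|\ge\|v_j'\|/2$. This fails with probability at most $0.4$.

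The failure probabilities sum to less than one, so we can fix $Z,t$ for which all four events hold. For $|s|\le t_0$ no other gate changes sign along $Z+sw_j$. Hence
$$q(s):=h(Z+sw_j)=\ell(s)+a_j|s|+\operatorname{sgn}(s)\,v_j'^\top Z$$
with $\ell$ affine. It follows that
$$2a_jt=q(2t)+q(-2t)-q(t)-q(-t),$$
$$2v_j'^\top Z=2q(t)-2q(-t)-q(2t)+q(-2t).$$
Each of the four values is at most $3M\sqrt d$ in absolute value. Since $t\ge\eta_j/(400N)$, we get $|a_j|\eta_j\le2400NM\sqrt d$ and $\|v_j'\|\le18M\sqrt d$. By (5), $|e_j|\le5000NM\sqrt d$ on the unit sphere. Summing over $j$ proves the claim. ∎

### A.4 Proof of Lemma 4

Call a quantity *negligible* if it is at most $Bd^Ce^{-c\Lambda}$ in absolute value. For large $d$, such a quantity is smaller than any fixed power of $1/d$. In particular it is $o(\epsilon)$.

*Step 1: $\Psi$ is small along the segment.* Let $\mathcal B$ be the cone $\{|F|>\epsilon\rho\}$, and put $\pi(x)=\mathbb P(x+\sqrt2G\in\mathcal B)$. By (H), $\mathbb E\pi(X)\le e^{-4m}$. Define
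$$\mathcal A=\{x:\ \|x\|\le2\sqrt d,\ \pi(x)\le e^{-2m}\}.$$
Concentration and Markov's inequality give $\mathbb P(X\notin\mathcal A)\le e^{-d/2}+e^{-2m}\le2e^{-\Lambda/2}$.

Fix $x\in\mathcal A$ and $z$ as in the lemma. For $|t|\le1$, let $Y=x+tz+\sqrt2G$. The likelihood ratio of $Y$ relative to $x+\sqrt2G$ has second moment at most $e^{m/2}$. By Cauchy–Schwarz,
$$\mathbb P(Y\in\mathcal B)\le e^{m/4}\pi(x)^{1/2}\le e^{-3m/4}.$$
Also $\mathbb E\|Y\|^2\le25d$ and $|F|\le2B\rho$. Splitting the expectation according to whether $Y\in\mathcal B$ gives
$$|\Psi(x+tz)|\le5\epsilon\sqrt d+10B\sqrt d\,e^{-3m/8}\qquad(|t|\le1). \tag{6}$$
The last term is negligible.

*Step 2: a substitute for the Gaussian.* Let $a=\sqrt\phi$. With the unitary Fourier transform, $\hat a^2$ is the density of $\mathcal N(0,I/4)$. Fix a smooth even $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
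$$\chi(\xi)=\prod_{j=1}^N\chi_0\big(w_j^\top\xi/\sqrt\Lambda\big),\qquad \hat a_1=\chi\hat a,\qquad K=a_1^2.$$
Then $K$ is a real Schwartz function. Since $\hat K$ is a multiple of $\hat a_1*\hat a_1$,
$$\operatorname{supp}\hat K\subset\{\xi:\ |w_j^\top\xi|\le4\sqrt\Lambda\ \text{ for all }j\}. \tag{7}$$
Plancherel's theorem and a union bound give $\|a-a_1\|_{L^2}^2\le2Ne^{-2\Lambda}$. Plancherel's theorem also gives $\|\rho a_1\|_{L^2}=\|\nabla(\chi\hat a)\|_{L^2}\le\sqrt d+CN$. Therefore
$$\int(1+\rho)\,|K-\phi|\le\|a-a_1\|_{L^2}\,\|(1+\rho)(a+a_1)\|_{L^2}$$
is negligible.

Put $\tilde g=g*\phi*K$. At any point $x'$, both $|g*\phi|$ and $\|\nabla(g*\phi)\|$ are at most $B(\|x'\|+\sqrt d)$. Thus the difference
$$g*\phi*\phi-\tilde g=(g*\phi)*(\phi-K)$$
and its gradient are negligible on the ball of radius $3\sqrt d$.

*Step 3: derivative bounds that do not involve the weights.* As a tempered distribution, $\operatorname{sgn}(w_j^\top x)$ has Fourier transform supported on the line $\mathbb Rw_j$. Multiplying by $v_j^\top x$ differentiates the transform and does not enlarge its support. By (7), the transform of $\tilde g$ is supported on the segments $\{sw_j:|s|\le4\sqrt\Lambda\}$. On these segments $|\xi^\top z|\le4\sqrt\Lambda$, because $|w_j^\top z|\le1$.

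Fix a Schwartz function $\theta_0$ on $\mathbb R$ with $\int\theta_0(s)e^{-i\omega s}ds=1$ for $|\omega|\le5$, and put $\theta(s)=\sqrt\Lambda\,\theta_0(\sqrt\Lambda s)$. Convolution with $\theta$ along the direction $z$ is a Fourier multiplier. It equals one near the segments above, so it leaves $\tilde g$ unchanged. Hence $\psi(t)=\tilde g(x+tz)$ satisfies $\psi=\psi*\theta$, and $\psi^{(\ell+1)}=\psi^{(\ell)}*\theta'$ for every $\ell\ge0$.

Consider the norm $\|\psi\|_*=\sup_t|\psi(t)|/(1+|t|)$. Convolution with $\theta'$ increases it by a factor of at most
$$\int(1+|s|)\,|\theta'(s)|\,ds\le C_0\sqrt\Lambda,$$
where $C_0\ge1$ is an absolute constant. Since $|g|\le B\rho$ on all of $\mathbb R^d$, we have $\|\psi\|_*\le CB\sqrt d$. Thus
$$|\psi^{(\Lambda)}(t)|\le CB\sqrt d\,(C_0\sqrt\Lambda)^\Lambda\qquad(|t|\le1). \tag{8}$$

Next let $\psi_0(t)=\mathbb E\|x+tz+\sqrt2G\|$. By (3),
$$\psi_0(t)=c_d\int h(u^\top x+t\,u^\top z)\,d\nu(u),\qquad h(s)=\mathbb E|s+\sqrt2G_1|.$$
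The derivative $h'$ is a Gaussian smoothing of the sign function, so (1) gives $|h^{(\Lambda)}|\le\sqrt{(\Lambda-1)!}\le\Lambda^{\Lambda/2}$. As $\Lambda$ is even and $\|z\|^2\le d$, we also have $\int(u^\top z)^\Lambda d\nu\le(\Lambda-1)!!\le\Lambda^{\Lambda/2}$. Hence
$$|\psi_0^{(\Lambda)}|\le2\sqrt d\,\Lambda^\Lambda. \tag{9}$$

*Step 4: conclusion.* Let $q$ be the Taylor polynomial of $\psi-\psi_0$ at zero, of degree $\Lambda-1$, and put $\tau=1/(e^2C_0)$. By (8), (9) and $\Lambda!\ge(\Lambda/e)^\Lambda$, the Taylor remainder on $[-\tau,\tau]$ is at most $CB\sqrt d\,e^{-\Lambda}$.

By Step 2, the function $\Psi(x+tz)-(\psi-\psi_0)(t)$ and its derivative are negligible for $|t|\le1$. With (6), this gives $|q|\le6\epsilon\sqrt d$ on $[-\tau,\tau]$. Bernstein's inequality yields $|q'(0)|\le6\Lambda\epsilon\sqrt d/\tau$. Finally, $z^\top\nabla\Psi(x)-q'(0)$ is negligible. ∎

### A.5 Proof of Lemma 5

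Define the polynomial vector field $V(x)=S_{[1]}H_{p-1}(x)$. Gaussian integration by parts and (4) give
$$\mathbb E\big[V(X)^\top\nabla\Psi(X)\big]=\langle S,\mathbb E\nabla^p\Psi(X)\rangle=3^{(1-p)/2}\langle S,T_p(F)\rangle. \tag{10}$$
By (1) and the assumptions on $S$,
$$\mathbb E\big(w_j^\top V(X)\big)^2\le(p-1)!,\qquad \mathbb E\|V(X)\|^2\le(p-1)!\,m.$$
The degree of $V$ is at most $2k-1$. Apply hypercontractivity with $s=\Lambda$, noting that $e\sqrt{(p-1)!}\,\Lambda^{k-1/2}\le\Lambda^k$ for large $d$. Outside an event of probability at most $(N+1)e^{-\Lambda}+2e^{-\Lambda/2}$, we then have
$$X\in\mathcal A,\qquad \|V(X)\|\le\Lambda^k\sqrt m,\qquad \max_j|w_j^\top V(X)|\le\Lambda^k.$$
In that case Lemma 4 applies with $z=V(X)/\Lambda^k$. It bounds the integrand in (10) by $C\Lambda^{k+1}\epsilon\sqrt d$.

On the exceptional event, use $\|\nabla\Psi(x)\|\le2B(\|x\|+\sqrt{2d})$ and $\mathbb E\|V(X)\|^4\le Cm^2$. By Hölder's inequality, the contribution of this event is negligible. ∎

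### A.6 Proof of Theorem 6

*Reduction to approximating the norm.* We may assume that $L(f)<1/4$. Write $f=b+h$ with $h$ homogeneous. Outside a set of directions $u$ of measure at most $4L(f)$, all four points $\pm(1\pm\epsilon)u$ are classified correctly. For such $u$,
$$b+(1-\epsilon)h(\pm u)>0>b+(1+\epsilon)h(\pm u).$$
This forces $b>0$ and $-(1-\epsilon^2)h(\pm u)/b\in(1-\epsilon,1+\epsilon)$. The even part $g$ of $-(1-\epsilon^2)h/b$ belongs to $\mathcal G_N$ and satisfies
$$\nu(|g-1|>\epsilon)\le4L(f). \tag{11}$$

From here on we use only (11), which remains true if $\epsilon$ is increased. Replace $\epsilon$ by $\max\{\epsilon,(4N)^{-1/2}\}\in[d^{-k},1/2]$, keeping $\Gamma$ unchanged. Set
$$m=N\epsilon^2\Lambda^{2k+4}.$$
For large $d$, we have $\Lambda\le m\le\Gamma/10\le d/10$. It suffices to show that $\nu(|g-1|>\epsilon)\ge e^{-5m}$, since then $L(f)\ge e^{-5m}/4\ge e^{-\Gamma}$.

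*Case 1: $m\ge N$.* The function $g$ depends only on the projection onto some subspace of dimension $2N\le d/5$. For $u\sim\nu$, the length $t$ of this projection is independent of its direction. Its density is proportional to $t^{2N-1}(1-t^2)^{(d-2N-2)/2}$. The second factor is nonincreasing, so $\mathbb P(t<s)\ge9^{-N}\mathbb P(t\le3s)$ for all $s>0$.

Given the direction, the condition $|g(u)-1|\le1/2$ confines $t$ to an interval $[s,3s]$. The condition therefore fails with probability at least
$$\mathbb P(t<s)+\mathbb P(t>3s)\ge9^{-N}\ge e^{-5m}.$$

*Case 2: $m<N$.* Now $\epsilon<\Lambda^{-k-2}$. Suppose for contradiction that $\nu(|g-1|>\epsilon)<e^{-5m}$. Apply Lemma 3 with $M=2$ and $\delta=e^{-5m}$, and replace $g$ by $g'$. Since $\log B_0\le C(\log d)^2$, we have $2B_0\le B$ and $(1+B_0)e^{-5m}\le e^{-4m}$. So (H) holds for $F=g-\rho$.

Let $\Pi$ be the projector of Lemma 1. Let $W$ be its partial trace over the last $k-1$ factors:
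$$W_{ii'}=\sum_{\alpha\in[d]^{k-1}}\Pi_{(i,\alpha),(i',\alpha)}.$$
Then $W\succeq0$ and $\operatorname{tr}W\le2N$. Let $P$ project onto the eigenvectors of $W$ with eigenvalue above $2N/m$, and put $Q=I-P$. Then $\operatorname{rank}P\le m$. We bound $\langle S_Q,T_{2k}(F)\rangle$ in two ways.

For the upper bound, note that $(S_Q)_{[1]}(S_Q)_{[1]}^\top=QWQ$. This matrix has operator norm at most $2N/m$ and trace at most $2N$. Lemma 5 therefore applies to $\sqrt{m/(2N)}\,S_Q$ and gives
$$|\langle S_Q,T_{2k}(F)\rangle|\le C\sqrt{N/m}\;\Lambda^{k+1}\epsilon\sqrt d=C\sqrt d/\Lambda. \tag{12}$$

For the lower bound, rotational symmetry and Lemma 1 give $T_2(\rho)=(\mathbb E\|G\|/d)I$. Hence
$$\operatorname{tr}(QT_2(g))=\frac{\operatorname{rank}Q}d\,\mathbb E\|G\|+\mathbb EF(G)-\langle P,T_2(F)\rangle.$$
The first term is at least $0.9\sqrt{d-1}$. The second is at most $2\epsilon\sqrt d$ in absolute value, by (H). Lemma 5 applies to $P$ and bounds the third by $C\Lambda^{k+1}\epsilon\sqrt d\le C\sqrt d/\Lambda$. Thus $\operatorname{tr}(QT_2(g))\ge0.8\sqrt d$. Since $|\kappa|\ge1$, Lemma 1 gives
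$$|\langle S_Q,T_{2k}(F)\rangle|\ge0.8\sqrt d-C.$$
For large $d$, this contradicts (12). ∎

### A.7 Proof of Corollary 6.1

For the first part, any smaller width satisfies $N\le d^{k-1}$ and $\Gamma\le d$. Theorem 6 then gives $L(f)>0$.

For the second part, one of the two spheres has a misclassified fraction of at least $e^{-\Gamma}$. Rescale it to radius one. The distance to its misclassified set is $1$-Lipschitz and vanishes on a set of measure at least $e^{-\Gamma}$. By concentration, its median is at most $t=\sqrt{2\Gamma/(d-2)}$. By concentration again, it exceeds $2t$ on a set of measure at most $e^{-\Gamma}$. Finally, $2t<3\sqrt{\Gamma/d}$ for large $d$. ∎

### A.8 Proof of Theorem 7

For any homogeneous $g$, the function $1-\epsilon^2-g$ misclassifies $(1-\epsilon)u$ exactly when $g(u)\ge1+\epsilon$. It misclassifies $(1+\epsilon)u$ exactly when $g(u)\le1-\epsilon$.

For the random network and a fixed $u$, the value $g(u)$ has mean one and variance $(\pi-1)/N$. It is a $\sqrt{2\pi/N}$-Lipschitz function of the standard Gaussians $\xi_j^\top u$. Concentration and Fubini's theorem give the first bound.

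Next, $(1-g(x))/\epsilon-y=\|x\|(1-g(u))/\epsilon$. The expected loss is therefore $(1+\epsilon^2)(\pi-1)/(N\epsilon^2)\le3/(N\epsilon^2)$.

For the last claim, take $g(x)=\|Ax\|_1$ from Gordon's theorem with $\eta=\epsilon/2$. Each absolute value costs two ReLUs. ∎

### A.9 Proof of Theorem 8

Let $t_i=d^{-1/2}\big((1+\sqrt\epsilon)^i-1\big)$ for $0\le i\le\ell$, where $\ell=O(\epsilon^{-1/2}\log d)$ is the first index with $t_\ell\ge2$. On $[-2,2]$, the piecewise linear interpolant of $t^2$ at the points $\pm t_i$ has the form
$$\psi(t)=\sum_{i<\ell}c_i\big(\max(t-t_i,0)+\max(-t-t_i,0)\big).$$
On $[t_i,t_{i+1}]$, its error lies between zero and $(t_{i+1}-t_i)^2/4=\epsilon(t_i+d^{-1/2})^2/4$. The error at $t$ is thus at most $\epsilon(t^2+1/d)/2$. For $\|x\|\le2$, it follows that
$$\|x\|^2\le\sum_{j=1}^d\psi(x_j)\le\|x\|^2+\frac\epsilon2\big(\|x\|^2+1\big). \tag{13}$$

*Part 1.* On the inner sphere, the sum in (13) is at most $(1-\epsilon)^2+\epsilon<1$. On the outer sphere it exceeds one. So $1-\sum_j\psi(x_j)$ classifies perfectly, using $2d\ell$ neurons.

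*Part 2.* Take $s(x)=\|Ax\|_1$ from Gordon's theorem with $\eta=\sqrt\epsilon/2$. Both $s(x)$ and the coordinates of $x$ are linear functions of a first layer of $O(d/\epsilon)$ bias-free ReLUs. Define
$$\Phi(x)=\frac{s(x)}2\Big(1+\sum_{j=1}^d\psi\big(x_j/s(x)\big)\Big).$$
This is a linear combination of $\max(s(x),0)$ and the $2d\ell$ functions $\max(\pm x_j-t_is(x),0)$. These form a second layer without biases.

For a unit vector $u$, we have $s=s(u)\in[0.64,1.36]$ and $(s-1)^2\le\epsilon/4$. Applying (13) to $u/s$ gives
$$0\le\Phi(u)-1\le\frac{(s-1)^2}{2s}+\frac\epsilon4\Big(s+\frac1s\Big)\le0.2\epsilon+0.56\epsilon<\epsilon.$$
By the first paragraph of A.8, the network $1-\epsilon^2-\Phi$ classifies both spheres perfectly. ∎
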